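# A SHORT CONVERGENCE PROOF FOR HARTMAN'S EXPONENTIAL MULTIPLIER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Hartman's convergence theorem for twice continuously differentiable concave programs with a Kuhn–Tucker point, assuming that the unconstrained maxima required by the method exist. The multipliers converge to an optimal multiplier and the objective values converge to the optimal value. If the penalty function is exact, which is the purpose of Hartman's standing assumption on the penalty parameter, the points themselves converge to the solution. The proof rests on one identity and uses no dual function or proximal point theory. Exactness cannot be omitted: for each value of the parameter we construct a concave program with a unique solution on which the iterates have an infeasible cluster point.

## TABLE OF CONTENTS

I. Introduction
II. The Method
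III. Descent of the Multipliers
IV. Convergence
V. A Counterexample
VI. Conclusions and Extensions
References

## I. Introduction.

A multiplier method solves a constrained program through a sequence of unconstrained problems, adjusting the multipliers while the penalty parameter stays finite. Hartman [6] proposed such a method with an exponential penalty, as did Kort and Bertsekas [8]. Theorem 6 of [6] asserts that, for a concave program, the method converges to the optimal solution and multiplier.

The hypotheses of that theorem need a comment. Hartman fixes the penalty parameter throughout to be large in the sense of a theorem of Gould and Howe [5]. The conclusion of their theorem is that the penalty function is *exact*: at the optimal multiplier it has the solution as an isolated local maximizer. Theorem 6 does not repeat this assumption. We prove the theorem assuming only exactness, without the second order and nondegeneracy conditions from which [5] derives it. We also show that, read without exactness, its assertion about the points is false. Its assertion about the multipliers holds on either reading.

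The argument in [6] appeals to Zangwill's convergence theorem. It does not establish compactness, and it asserts closedness of the algorithmic map only at positive multipliers. The standard rigorous analysis is that of Tseng and Bertsekas [9], who prove convergence of the multipliers and asymptotic optimality of averages of the points. The shortest route known to us combines Eckstein [3] with Chen and Teboulle [2], and is laid out by Yan and He [10]. One identifies the iteration with an entropic proximal step on the dual function, applies a three point identity, and deduces convergence of the dual values. One then passes to convergence of the multipliers, and recovers primal information by averaging.

We keep two ideas from this literature (see also Eggermont [4]). One is to measure progress by relative entropy. The other is to recenter the entropy at a cluster point. Our key inequality is a rearrangement of the known one (compare Lemma 3.1 of [10]). The simplification comes from observing that the decrease in entropy equals a multiple of *the penalty function minus the Lagrangian*. This can be read directly from the update formula, and its sign follows from comparing the iterate with the solution. The dual function, the proximal interpretation and the three point identity are then unnecessary, and the same quantities give convergence of the points without averaging.

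The convergence proof consists of Lemmas 1 and 2 and Theorem 3. The remaining results concern its scope.

## II. The Method.

Consider the program

$$\text{(NLP)}\qquad \text{maximize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m,\quad x\in E^n,$$

where $f$ is concave, each $g_i$ is convex, and all are twice continuously differentiable. Its Lagrangian is $L(x,\lambda)=f(x)-\sum_i\lambda_i g_i(x)$.

As in [6], we assume that there is a solution $x^*$ with a Kuhn–Tucker multiplier $\lambda^*$, and we put $v=f(x^*)$. A vector $\mu\ge0$ is an *optimal multiplier* if

$$\nabla_xL(x^*,\mu)=0,\qquad \mu_i g_i(x^*)=0\quad(i=1,\dots,m).$$

### a) The penalty function.

Fix any $k>0$ and let

$$P(x,\lambda)=f(x)-\frac1k\sum_{i=1}^m\lambda_i\left[e^{kg_i(x)}-1\right].$$

For $\lambda\ge0$ this is concave in $x$, so its local maximizers are global. The inequality $e^t-1\ge t$ and the feasibility of $x^*$ give

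$$P(x,\lambda)\le L(x,\lambda),\qquad P(x^*,\lambda)\ge v\qquad(\lambda\ge0).\tag{1}$$

We call $P$ *exact* if $x^*$ is an isolated local maximizer of $P(\cdot,\lambda^*)$. By concavity, this says that $x^*$ is its only maximizer.

### b) Recognizing an optimal multiplier.

**Lemma 1.** For $\mu\ge0$ the following are equivalent:

i) $\mu$ is an optimal multiplier;

ii) $L(x,\mu)\le v$ for all $x$;

iii) $P(x,\mu)\le v$ for all $x$.

*Proof.* Under i), the concave function $L(\cdot,\mu)$ is stationary at $x^*$ with value $v$, which gives ii). By (1), ii) implies iii). Under iii), (1) shows that $x^*$ maximizes $P(\cdot,\mu)$ with value $v$. The penalty terms at $x^*$ all have the same sign, so each vanishes. Thus $\mu_ig_i(x^*)=0$ for all $i$, and consequently $\nabla_xL(x^*,\mu)=\nabla_xP(x^*,\mu)=0$. □

### c) The iteration.

Start from any $\lambda^1\ge0$. At iteration $s$, choose a maximizer $x^s$ of $P(\cdot,\lambda^s)$ and set

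$$\lambda_i^{s+1}=\lambda_i^s\,e^{kg_i(x^s)}.\tag{2}$$

As in [6], the maximizers are assumed to exist. Hartman adds two rules.

The first is to stop if $x^s$ is feasible and $\lambda_i^sg_i(x^s)=0$ for all $i$. In that case (2) leaves $\lambda^s$ unchanged, so we regard the sequence as constant from then on.

The second is to reset $\lambda_i^{s+1}$ to a positive value if $\lambda_i^s=0$ and $g_i(x^s)>0$. A positive component stays positive, so there are at most $m$ resets. After discarding finitely many iterations, (2) always holds, and there is a set $I$ such that for all $s$

$$\lambda_i^s>0\quad(i\in I),\qquad\qquad \lambda_i^s=0\ \text{ and }\ g_i(x^s)\le0\quad(i\notin I).\tag{3}$$

In the usual case $\lambda^1>0$, the set $I$ contains every index.

## III. Descent of the Multipliers.

Write $p_s=P(x^s,\lambda^s)$. By (2), the choice of $x^s$, and (1),

$$p_s=f(x^s)+\frac1k\sum_i(\lambda_i^s-\lambda_i^{s+1}),\qquad p_s\ge P(x^*,\lambda^s)\ge v.\tag{4}$$

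For $\mu\ge0$ define the relative entropy

$$D_\mu(\lambda)=\sum_{i\in I}\left[\lambda_i-\mu_i-\mu_i\log(\lambda_i/\mu_i)\right],$$

where the bracket means $\lambda_i$ if $\mu_i=0$. The $i$th bracket is nonnegative, and it tends to zero exactly when $\lambda_i\to\mu_i$. It tends to infinity as $\lambda_i\to\infty$, and also as $\lambda_i\to0$ if $\mu_i>0$.

**Lemma 2.** For every optimal multiplier $\mu$,

$$D_\mu(\lambda^s)-D_\mu(\lambda^{s+1})\ \ge\ k(p_s-v)\ \ge\ 0.$$

*Proof.* By (2), and then (3) and (4),

$$D_\mu(\lambda^s)-D_\mu(\lambda^{s+1})=\sum_{i\in I}\left[\lambda_i^s-\lambda_i^{s+1}+k\mu_ig_i(x^s)\right]\ \ge\ k\left[p_s-L(x^s,\mu)\right],$$

with equality when $I$ contains every index. Lemma 1 gives $L(x^s,\mu)\le v$, and (4) gives $p_s\ge v$. □

## IV. Convergence.

**Theorem 3.** Under the assumptions of section II, for any $k>0$:

i) $\lambda^s$ converges to an optimal multiplier, and $f(x^s)\to v$;

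ii) if $P$ is exact, then $x^s\to x^*$.

In particular, if $P$ is exact and the optimal multiplier is unique, then $(x^s,\lambda^s)\to(x^*,\lambda^*)$.

*Proof.* i) By Lemma 2 the nonnegative sequence $D_{\lambda^*}(\lambda^s)$ is nonincreasing. Hence $\lambda^s$ is bounded. The decrements tend to zero, so $p_s\to v$.

Let $\bar\lambda$ be a cluster point of $\lambda^s$. Passing to the limit in $P(x,\lambda^s)\le p_s$ gives $P(x,\bar\lambda)\le v$ for every $x$. By Lemma 1, $\bar\lambda$ is optimal. By Lemma 2, $D_{\bar\lambda}(\lambda^s)$ is therefore nonincreasing. It tends to zero along a subsequence, hence along the whole sequence. Thus $\lambda^s\to\bar\lambda$, and (4) gives $f(x^s)\to v$.

ii) Suppose $\lambda_i^*>0$. If $i\in I$, the bound on $D_{\lambda^*}(\lambda^s)$ forces $\bar\lambda_i>0$, so $e^{kg_i(x^s)}=\lambda_i^{s+1}/\lambda_i^s\to1$. If $i\notin I$, then $g_i(x^s)\le0$. It follows that

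$$\liminf_{s\to\infty} P(x^s,\lambda^*)\ \ge\ \lim_{s\to\infty} f(x^s)=v.$$

Given $r>0$, exactness shows that the maximum $c$ of $P(\cdot,\lambda^*)$ on the sphere $\|x-x^*\|=r$ is less than $v$. By concavity, $P(\cdot,\lambda^*)\le c$ outside the sphere as well. Hence $\|x^s-x^*\|<r$ for all large $s$. □

When several optimal multipliers exist, the limit can depend on $\lambda^1$. For example, if a constraint is listed twice, (2) preserves the ratio of its two multipliers.

The known result on averages follows at once, without exactness.

**Corollary 4.** Under the assumptions of section II, every cluster point of $\bar x^s=(x^1+\dots+x^s)/s$ solves NLP. In particular, if $x^s$ converges, its limit solves NLP.

*Proof.* Concavity and Theorem 3 give $\liminf f(\bar x^s)\ge v$. For $i\in I$, the sums $\sum_{t\le s}g_i(x^t)=k^{-1}\log(\lambda_i^{s+1}/\lambda_i^1)$ are bounded above. For $i\notin I$ they are nonpositive. Convexity gives $\limsup g_i(\bar x^s)\le0$. The finitely many discarded iterations do not affect these limits. □

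We next check that exactness covers the setting of [6] and other familiar cases.

**Lemma 5.** $P$ is exact for every $k>0$ under any one of the following conditions:

i) $f$ is strictly concave;

ii) $d^T\nabla_x^2L(x^*,\lambda^*)d<0$ for every $d\ne0$ orthogonal to all $\nabla g_i(x^*)$ with $\lambda_i^*>0$;

iii) $x^*$ is the only solution of NLP, and $\lambda_i^*>0$ whenever $g_i(x^*)=0$.

*Proof.* If $x^*+d\ne x^*$ also maximizes $P(\cdot,\lambda^*)$, so does every point of the segment joining them. On that segment $v=P\le L\le v$ at the multiplier $\lambda^*$. Since $e^t-1>t$ for $t\neq0$, each $g_i$ with $\lambda_i^*>0$ vanishes there, and $f=L=v$. This contradicts i). Differentiating along the segment contradicts ii). Under iii), the points of the segment near $x^*$ are feasible and hence optimal, again a contradiction. □

Condition ii) is assumption A4 of [6], so the hypotheses of Theorem 1 there imply ours. We make no claim of novelty for convergence under the conditions of Lemma 5. In particular, we recall results under strict complementarity in Iusem's survey [7].

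If $P$ is exact and $\lambda^1>0$, the maximizers $x^s$ exist automatically. Indeed, every solution of NLP maximizes $P(\cdot,\lambda^*)$, so $x^*$ is the only solution. Along any ray from $x^*$, either some $g_i$ eventually grows at least linearly, or the ray is feasible and $f$ eventually falls at least linearly. In both cases $P(\cdot,\lambda^s)\to-\infty$ along the ray. The closed convex set $\{x:P(x,\lambda^s)\ge v\}$ contains $x^*$ and no such ray, so it is compact.

## V. A Counterexample.

Yan and He [10] note that convergence of the primal sequence is the elusive part of the theory. We show that it can fail. We prescribe the iterates first and then fit an objective to them, in the spirit of Bolte and Pauwels [1]. We know of no earlier example of this kind for the present method.

**Theorem 6.** For each $k>0$ there is a twice continuously differentiable concave function $f$ on $E^2$ with the following properties. The program

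$$\text{maximize } f(z,y)\quad\text{subject to } z\le0,\quad y\le0$$

has the unique solution $(0,0)$ and a unique optimal multiplier. From $\lambda^1=(1,1)$ the iterates $x^s$ are uniquely determined and bounded, and they have the infeasible cluster point $(0,1/k)$.

*Proof.* It suffices to treat $k=1$. Replacing $f(x)$ by $f(kx)/k$ then gives the general case, with the same multipliers and with each $x^s$ divided by $k$.

We use the following fact twice. If $t_s>0$ and $t_s=t_{s+1}e^{t_{s+1}}$ for all large $s$, then

$$s\,t_s\to1.\tag{5}$$

Indeed, $t_s$ eventually decreases to zero, and $1/t_{s+1}-1/t_s=(1-e^{-t_{s+1}})/t_{s+1}\to1$.

*The first coordinate.* Define $a_1=1$ and $a_{s+1}e^{a_{s+1}}=a_s$, and put

$$z_s=-a_{s+1},\qquad \delta_s=z_{s+1}-z_s=a_{s+2}(e^{a_{s+2}}-1).$$

Then $z_s$ increases to $0$, $\delta_s$ decreases, $\sum_s\delta_s=a_2<1$, and $s^2\delta_s\to1$ by (5). Also $|z_s|\ge\delta_s$, and $|z_t-z_s|\ge\delta_s$ for $t\ne s$.

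*The second coordinate.* Start with $b_1=1$. Call $s$ a *jump* if $16e\,b_s\le\delta_s^5$.

- At a jump, put $y_s=1$ and $\varepsilon_s=2e\,b_s$.
- Otherwise, put $\varepsilon_s=0$ and let $y_s\in(-1,0)$ solve $(-y_s)^{11}=b_se^{y_s}$.

In both cases put $b_{s+1}=b_se^{y_s}$. Inductively $0<b_s\le1$, so the required root exists. Note that $0\le\varepsilon_s\le\delta_s^5/8$.

There are infinitely many jumps. Otherwise $t_s=b_s^{1/11}/11$ eventually satisfies $y_s=-11t_{s+1}$, and hence $t_s=t_{s+1}e^{t_{s+1}}$. Then (5) gives $b_s=O(s^{-11})=o(\delta_s^5)$, which forces a further jump.

*The objective.* Write $r_+=\max(r,0)$ and let $\theta(r)=r_+-\arctan r_+$. This function is twice continuously differentiable, convex, and zero for $r\le0$. Moreover $0\le\theta'\le1$, $\theta'(1)=1/2$, and $\theta''$ is bounded. Define

$$r_s(z,y)=2-y-\frac{4(z-z_s)^2}{\delta_s^2},\qquad f(z,y)=-\frac{z^2}{2}-\frac{(-y)_+^{12}}{12}-\sum_s\varepsilon_s\,\theta(r_s(z,y)).$$

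On each bounded set, $\theta(r_s)$ and its first two derivatives are $O(\delta_s^{-4})$. Since $\sum_s\varepsilon_s\delta_s^{-4}<\infty$, the function $f$ is twice continuously differentiable.

With $u=(1,0)^T$,

$$\nabla^2[\theta(r_s)]=\theta''(r_s)\nabla r_s\nabla r_s^T-8\delta_s^{-2}\theta'(r_s)\,uu^T\ \succeq\ -8\delta_s^{-2}uu^T.$$

Since $\sum_s8\varepsilon_s\delta_s^{-2}\le\sum_s\delta_s^3<1$, the term $-z^2/2$ makes $f$ concave.

Every $r_s$ is negative at the origin, so $f$ and $\nabla f$ vanish there. At all other feasible points $f<0$. Thus the origin is the only solution, and its only multiplier is $\lambda^*=0$.

*The iterates.* For $t\ne s$ we have $r_t(z_s,y_s)\le2+1-4<0$, so only the $s$th term of the series can contribute at $(z_s,y_s)$. Therefore

$$\nabla f(z_s,y_s)=\left(-z_s,\ (-y_s)_+^{11}+\varepsilon_s\theta'(2-y_s)\right)=\left(a_se^{z_s},\ b_se^{y_s}\right)=(a_{s+1},b_{s+1}).$$

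Hence $(z_s,y_s)$ is a stationary point, and so the unique maximizer, of the strictly concave function $P(\cdot,(a_s,b_s))$. By induction the method generates $\lambda^s=(a_s,b_s)$ and $x^s=(z_s,y_s)$. It never stops, because $a_sz_s\ne0$. The points are bounded, and along the jumps they tend to $(0,1)$. □

Here $P(\cdot,\lambda^*)=f$ is maximal on the whole half line $z=0$, $y\ge0$, so $P$ is not exact.

## VI. Conclusions and Extensions.

In the setting of section II, Hartman's theorem follows from Lemma 2 and the characterization of optimal multipliers in Lemma 1. The multipliers and objective values always converge, and the points converge when the penalty function is exact. Theorem 6 shows that exactness cannot be replaced by uniqueness of the solution and multiplier, even with linear constraints and bounded iterates.

We have treated the method of [6], with fixed $k$ and exact maximization. The analysis in [9] also covers varying penalty parameters and rates for linear programs, which we have not addressed. The program in Theorem 6 depends on $k$, and its objective is not analytic. We do not know whether such a failure can occur with analytic data.
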